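# Making Delay and Compression Additive in Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training over a slow network faces both long delays and limited bandwidth. With compressors such as PowerSGD, compression itself needs communication, so even the compression error is known only after a delay. The OLCO₃ framework allows for such stale errors. With $K$ workers, $T$ iterations, period $p$, staleness $s$ and a $\delta$-approximate compressor, its guarantee matches synchronous SGD while $p(s+1)/\delta=O(T^{1/4}K^{-3/4})$. We propose MARCO, which sends independently masked copies of one vector without waiting for any error. On smooth non-convex losses it converges at the rate $O\big(1/\sqrt{KT}+p(s+1/\delta)/T\big)$, with no uniform bound on gradients or heterogeneity. It therefore matches synchronous SGD while $p(s+1/\delta)=O(\sqrt{T/K})$. For commutative, possibly randomized compressors, we show that this rate is optimal. We also prove that every linear-span method, including error feedback and its usual variants, must pay the product $(s+1)/\delta$.

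## 1 Introduction

Pipelining hides communication delay, periodic averaging makes messages rarer, and compression makes them smaller. The paper *Delay-Tolerant Local SGD for Efficient Distributed Training* combines the three in a framework called OLCO₃. Its first theorem concerns OLCO₃-VQ, which is designed for commutative compressors such as PowerSGD (Vogels et al., 2019). The workers compute such a compressor jointly. A worker therefore learns what was lost from its message only $s$ rounds after sending it.

Let $L$ be the smoothness constant, $\Delta$ the initial loss gap and $\sigma^2$ the gradient variance. Let $\kappa$ and $G$ be uniform bounds on the heterogeneity and on the gradient. With a tuned learning rate, that theorem bounds the average squared gradient norm by

$$
O\left(\sigma\sqrt{\frac{L\Delta}{KT}}+\Big(\frac{L\Delta(\sigma+\kappa+G)\,p(s+1)}{\delta T}\Big)^{2/3}+\frac{L\Delta\,p(s+1)}{T}\right).\tag{1}
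$$

Known tools remove $\kappa$, $G$ and the exponent $2/3$, as Section 2 explains. They leave the product $(s+1)/\delta$: error feedback needs about $1/\delta$ successive corrections to deliver a vector, and each correction waits for the previous error.

In this paper we replace the product by a sum, using Masked Repetition for Compressed communication (MARCO). Table 1 compares the guarantees.

Table 1: Terms added to the SGD rate $1/\sqrt{KT}$. Only the dependence on $K,T,p,s,\delta$ is shown.

| Method | Compression error used | Added term | Linear speedup while |
|---|---|---|---|
| OLCO₃-VQ | stale | $(p(s+1)/(\delta T))^{2/3}$ | $p(s+1)/\delta\lesssim T^{1/4}K^{-3/4}$ |
| OLCO₃-TC | immediate | $(p(s+\delta^{-2})/T)^{2/3}$ | $p(s+\delta^{-2})\lesssim T^{1/4}K^{-3/4}$ |
| Batched error feedback, Eq. (4) | stale | $p(s+1)/(\delta T)$ | $p(s+1)/\delta\lesssim\sqrt{T/K}$ |
| **MARCO-VQ** (Theorem 1) | none | $p(s+1/\delta)/T$ | $p(s+1/\delta)\lesssim\sqrt{T/K}$ |
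| **MARCO-TC** (Theorem 2) | stale | $p(s+1/\delta)/T$ | $p(s+1/\delta)\lesssim\sqrt{T/K}$ |

Our contributions are the following.

- MARCO-VQ attains the additive rate through the same communication interface as OLCO₃-VQ, with no logarithmic factor and no side channel. Its added term is smaller than the best earlier one we know by a factor of order $\min\{s+1,1/\delta\}$.
- MARCO-TC extends this rate to non-commutative, two-way compression with stale errors on every link.
- Every linear-span method pays the product, even with an exact rank-one compressor (Theorem 3). A sharper analysis of OLCO₃-VQ therefore cannot reach our rate.
- The rate of MARCO-VQ is minimax optimal over all randomized algorithms (Theorem 4).

## 2 Backgrounds & Related Works

**Pipelining with Stale Errors.** We minimize $f=\frac1K\sum_{k=1}^Kf_k$ over $\mathbb R^d$. The $T$ iterations form $R=T/p$ rounds. In a round, each worker evaluates at most $p$ stochastic gradients and then submits one vector. Everything produced by a submission in round $r$, including the sender's own compressed vector, can be used from round $r+s+1$ on. This is the timing of OLCO₃-VQ. Idle rounds count towards $T$.

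In the *commutative mode*, worker $k$ submits $v^{(k)}$ and later obtains $\mathcal C(v^{(k)})$ and $y=\frac1K\sum_k\mathcal C(v^{(k)})$. The commutativity required by OLCO₃-VQ gives $y=\mathcal C(\bar v)$, where $\bar v=\frac1K\sum_kv^{(k)}$. We let $y$ be any function of $\bar v$, of earlier averaged inputs and of the compressor's own random bits, provided that

$$
\mathbb E\|y-\bar v\|^2\le(1-\delta)\|\bar v\|^2.\tag{2}
$$

The expectation is over the fresh bits of the current call.

In the *master-slave mode*, each worker has its own uplink and the server has a broadcast link, all with the timing above. Commutativity is not required. An output $y$ may depend on all vectors submitted so far by any node, provided that its own input $v$ satisfies

$$
\|y-v\|^2\le(1-\delta)\|v\|^2.\tag{3}
$$

This is the compression assumption of OLCO₃.

**Error Feedback.** Stich & Karimireddy (2020) analyze single-node error-feedback SGD under (2). For an $L$-smooth loss and unbiased gradients of variance $\nu^2$, they bound the average squared gradient norm over $N$ steps by $O(L\Delta/(\delta N)+\nu\sqrt{L\Delta/N})$. In the commutative mode the averaged error buffer follows the single-node recursion. Alternating $s+1$ rounds of sampling with $s$ rounds of waiting therefore gives

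$$
O\left(\sigma\sqrt{\frac{L\Delta}{KT}}+\frac{L\Delta\,p(s+1)}{\delta T}\right).\tag{4}
$$

We take (4) as the state of the art for stale errors.

Without delay, NEOLITHIC is optimal up to logarithms among zero-respecting methods (Huang et al., 2022). Like EF21 (Richtárik et al., 2021), it builds each message from the previous compressed output, so stale errors again give a product. Xie et al. (2025) study the convergence of low-rank compression. LOSCAR-SGD (Maziane et al., 2026) combines overlap with sparse model averaging for homogeneous data.

**Unbiased Compression and Rotations.** Independent unbiased messages can be averaged without any feedback, as in Begunov & Tyurin (2026). Conditions (2) and (3) provide neither unbiasedness nor independence. Random rotation before quantization was used by Suresh et al. (2017). DRIVE (Vargaftik et al., 2021) combines a uniform rotation with a scale factor to make sign compression unbiased. We borrow its symmetry argument and its scale factor.

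**Challenges.** First, a biased compressor may make the same error on every copy of a vector. Second, a uniform rotation costs order $d^2$ operations, while a cheaper one leaks information to a worst-case compressor. Third, in the commutative mode no worker knows the norm of the averaged gradient or how much the compressor shrinks it.

## 3 The Proposed Framework: MARCO

MARCO runs in epochs, and all workers hold the same model. Each epoch starts with $\tau$ rounds of sampling. The masks come from shared randomness that is independent of the data and of the compressor's bits.

**Algorithm 1** MARCO on worker $k$.

1. **Input:** $x_0$, sampling length $\tau$, transmission length $\tau_0$, and thresholds $\theta_0\ge\theta_{\min}$. Set $h^{(k)}=0$.
2. **For** epoch $n=0,1,\dots$:
   - Let $g^{(k)}$ be the mean of $p\tau$ stochastic gradients at $x_n$.
   - **MARCO-VQ:**
     - Compute $w=\mathrm{Dir}(g^{(k)})$.
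     - Compute $w'=\mathrm{Dir}\big((\langle g^{(k)},w\rangle-\theta_n)e_1\big)$, where $e_1$ is the first basis vector.
     - If $\langle w',e_1\rangle>0$, *accept*: set $x_{n+1}=x_n-\frac{\theta_n}{2L}w$ and $\theta_{n+1}=2\theta_n$.
     - Otherwise *reject*: set $x_{n+1}=x_n$ and $\theta_{n+1}=\max\{\theta_n/2,\theta_{\min}\}$.
   - **MARCO-TC:**
     - Repeat $\lfloor\tau/\tau_0\rfloor$ times: the worker and the server both set $h^{(k)}\leftarrow h^{(k)}+\mathrm{Send}(g^{(k)}-h^{(k)})$.
     - The server broadcasts $\hat g_n=\mathrm{Send}\big(\frac1K\sum_kh^{(k)}\big)$.
     - Set $x_{n+1}=x_n-\frac1{2L}\hat g_n$.

### 3.1 MARCO-VQ for Commutative Compression

**Masking.** Let $b=\lceil768/\delta\rceil$. Split the coordinates into blocks with sizes in $[b,2b)$, or use a single block if $d<b$. A mask is an orthogonal matrix $U=O\Pi HD$ with independent random factors:

- $D$ is a diagonal matrix of random signs.
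- $H$ is the orthonormal discrete cosine transform, so $|H_{ij}|\le\sqrt{2/d}$.
- $\Pi$ is a uniform permutation.
- $O$ applies an independent Haar orthogonal matrix to each block.

The flattening step $HD$ follows Ailon & Chazelle (2009). Applying $U$ or $U^\top$ takes $O(d\log d+d/\delta)$ operations. All workers use the same mask, so masking commutes with averaging. The mask does not hide the input completely, but the bias it permits is small compared with the signal.

**Lemma 1.** *Assume (2), fix $v\ne0$, and let $z=U^\top\mathcal C(Uv)$ for a fresh mask $U$. Conditionally on the past, there is $\mu\ge\delta/2$ such that*

$$
\|\mathbb Ez-\mu v\|\le\tfrac14\mu\|v\|,\qquad \mathbb E\|z\|^2\le2\mu\|v\|^2.
$$

**Repetition.** In the procedure $\mathrm{Dir}(v^{(k)})$, worker $k$ submits $U_1v^{(k)},\dots,U_mv^{(k)}$ in $m$ consecutive rounds, with independent masks. From the aggregates $y_i$ it forms $Y=\sum_iU_i^\top y_i$. It returns $Y/\|Y\|$, or $0$ if $Y=0$. No submission depends on an earlier output, so the procedure takes $m+s$ rounds.

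**Lemma 2.** *Assume (2). With conditional probability at least $1-45/(m\delta)$, the output $w$ of $\mathrm{Dir}$ satisfies $\langle w,\bar v\rangle\ge\|\bar v\|/2$. If $\bar v=0$, then $w=0$ almost surely.*

**Step Length.** The first call to $\mathrm{Dir}$ gives a direction but no length. The second call tests whether the averaged gradient has a component larger than $\theta_n$ along $w$. Doubling and halving then let $\theta_n$ track the gradient norm. This rule and the first potential in its analysis are adapted from stochastic trust-region methods (Chen et al., 2018).

### 3.2 MARCO-TC for Two-Way Compression

To run $\mathrm{Send}(v)$ with $v\neq0$, put $\hat v=v/\|v\|$. The sender submits $U_1\hat v,\dots,U_m\hat v$ in consecutive rounds. Here the $U_i$ are full Haar matrices, independent across calls and senders. When the outputs $y_i$ arrive, both ends form $z_i=U_i^\top y_i/\|y_i\|$.

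The sender then transmits one uncompressed scale factor $\lambda=\|v\|/\sum_i\langle z_i,\hat v\rangle$. The result is $\mathrm{Send}(v)=\lambda\sum_iz_i$. For $v=0$ the sender transmits $\lambda=0$ and the result is $0$. The procedure takes $m+2s+1$ rounds.

**Lemma 3.** *Assume (3). Conditionally on the past, the errors $\mathrm{Send}(v)-v$ of simultaneous senders have mean zero and are pairwise uncorrelated. Each has second moment at most $\|v\|^2/(m\delta)$.*

## 4 Theoretical Results

Lemmas 1–3 are proved in Appendix A, and Theorems 1–4 in Appendices B–E. We assume $f(x_0)-f_*\le\Delta$, where $f_*=\inf f$ and $\Delta>0$. The symbols $O$ and $\Omega$ in the theorems hide only absolute constants.

**Assumption 1.** *(Smoothness) Each $\nabla f_k$ is $L$-Lipschitz.*

**Assumption 2.** *(Noise) Each query of worker $k$ uses an independent sample and returns an unbiased estimate of $\nabla f_k$ with variance at most $\sigma^2$.*

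**Assumption 3.** *(Heterogeneity) $\|\nabla f_k(x)-\nabla f(x)\|\le\kappa$ for all $k$ and $x$.*

**Assumption 4.** *(Gradient Bound) $\|\nabla f(x)\|\le G$ for all $x$.*

**Assumption 5.** *(Compression) For some $0<\delta\le1$, Eq. (2) holds in the commutative mode, or Eq. (3) holds in the master-slave mode.*

Our upper bounds do not use Assumptions 3 and 4. We list them because our lower bounds hold even with them.

### 4.1 Upper Bounds

Let $x(t)$ be the model held at iteration $t$. Given $\tau_0$, set

$$
\tau=\max\left\{\tau_0,\ \Big\lceil\frac\sigma p\sqrt{\frac{T}{KL\Delta}}\Big\rceil\right\},\qquad \nu^2=\frac{\sigma^2}{Kp\tau}.\tag{5}
$$

**Theorem 1.** *Run MARCO-VQ with $m=\lceil13500/\delta\rceil$, $\tau_0=m+s$, $\theta_{\min}=35\nu$ and $\theta_0=\max\{\theta_{\min},\sqrt{2L\Delta}\}$. Under Assumptions 1, 2 and 5,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x(t))\|^2=O\left(\sigma\sqrt{\frac{L\Delta}{KT}}+\frac{L\Delta\,p\,(s+1/\delta)}{T}\right).\tag{6}
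$$

The rate of synchronous SGD is thus retained whenever $p(s+1/\delta)\le\sigma\sqrt{T/(KL\Delta)}$. The proof uses the smoothness of $f$ only.

**Theorem 2.** *Run MARCO-TC with $m=\lceil8/\delta\rceil$ and $\tau_0=m+2s+1$. Let $\kappa_0^2=\frac1K\sum_k\|\nabla f_k(x_0)-\nabla f(x_0)\|^2$. Under Assumptions 1, 2 and 5,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x(t))\|^2=O\left(\sigma\sqrt{\frac{L\Delta}{KT}}+\Big(L\Delta+\frac{\kappa_0^2}{K}\Big)\frac{p\,(s+1/\delta)}{T}\right).
$$

### 4.2 Lower Bounds

We work in the commutative mode with $K\ge2$ and $x_0=0$. Put $\Lambda=\min\{L\Delta,\kappa^2,G^2\}>0$, where $\kappa=G=\infty$ is allowed.

In a *span method*, each worker's query points and submissions are linear combinations of the gradients it has computed and the compressed vectors it has obtained. The output is a linear combination of such vectors from all workers. The coefficients are unrestricted. This class contains OLCO₃-VQ with or without momentum, as well as error-feedback SGD, EF21 and NEOLITHIC run through this interface.

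**Theorem 3.** *There is an instance with exact gradients, satisfying Assumptions 1–5, on which the output of every span method satisfies*

$$
\|\nabla f(\hat x)\|^2=\Omega\left(\Lambda\min\Big\{1,\frac{p(s+1)}{\delta T}\Big\}\right).
$$

*The compressor can be either (a) the layerwise projection onto a top singular vector of the averaged input, or (b) a fixed linear map satisfying (3).*

Compressor (a) is rank-one PowerSGD with an exact singular vector. Compressor (b) meets the assumptions of OLCO₃-VQ literally. For example, take constant $K$, $p=1$ and $s=1/\delta=\sqrt T$. Every span method then has worst-case error $\Omega(1)$, while MARCO-VQ has error $O(T^{-1/2})$.

**Theorem 4.** *For every randomized algorithm there is an instance satisfying Assumptions 1–5, in sufficiently high dimension, on which*

$$
\mathbb E\|\nabla f(\hat x)\|^2=\Omega\left(\min\Big\{\Lambda,\ \sigma\sqrt{\frac{\Lambda}{KT}}+\frac{\Lambda\,p\,(s+1/\delta)}{T}\Big\}\right).
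$$

Suppose $\kappa^2,G^2\ge L\Delta$, and cap each rate at $L\Delta$, the order attained by returning $x_0$. Then (6) is the minimax rate over all algorithms, and (4) is the minimax rate over span methods.

Theorem 4 adapts standard constructions (Carmon et al., 2020; Arjevani et al., 2023; Huang et al., 2022). We prove it because masked methods are not zero-respecting. Its $1/\delta$ term uses a randomized compressor, and we do not claim that term for deterministic compressors alone.

## 5 Conclusion

When compression errors arrive late, span methods pay the product of delay and compression. Masked repetition pays only their sum, which is optimal in the commutative mode. MARCO is a different algorithm from OLCO₃, as Theorem 3 shows it must be. Our results are theoretical. The constants in Theorem 1 are large and unoptimized, and we report no experiments.

## A Basic Lemmas

*Proof of Lemma 1.* Condition on the past. Dividing $v$ and $z$ by $\|v\|$, we may assume $\|v\|=1$. Put $y=Uz$ and $\mu=\mathbb E\langle z,v\rangle$. Since $U$ is orthogonal, (2) gives

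$$
\mathbb E\|z\|^2\le2\mu-\delta\le\mu^2/\delta.\tag{7}
$$

This proves $\mu\ge\delta/2$ and the second-moment bound. It remains to show $|\mathbb E\langle z,w\rangle|\le\mu/4$ for each unit vector $w\perp v$.

Let $\alpha=HDv$ and $\beta=HDw$. Write $\alpha_{[j]}$ and $\beta_{[j]}$ for the $j$-th blocks of $\Pi\alpha$ and $\Pi\beta$, and set

$$
A_j=\|\alpha_{[j]}\|^2,\qquad B_j=\|\beta_{[j]}\|^2,\qquad X_j=\langle\alpha_{[j]},\beta_{[j]}\rangle.
$$

We use the convention $0/0=0$.

Condition on $\mathcal H=(D,\Pi,Uv,y)$. The output $y$ depends on $O$ only through $Uv$. Hence the conditional law of the block $O_j$ is invariant under right multiplication by the reflection that fixes $\alpha_{[j]}$ and negates its orthogonal complement. It follows that $\mathbb E[O_j\beta_{[j]}\mid\mathcal H]=(X_j/A_j)O_j\alpha_{[j]}$. By Cauchy–Schwarz and (7),

$$
|\mathbb E\langle z,w\rangle|^2=\big|\mathbb E\langle y,\mathbb E[Uw\mid\mathcal H]\rangle\big|^2\le\frac{\mu^2}{\delta}\sum_j\mathbb E\frac{X_j^2}{A_j}.\tag{8}
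$$

If there is one block, then $X_1=0$ and we are done. Otherwise, the fourth-moment bound for random signs gives

$$
\sum_i\mathbb E\alpha_i^4\le3\sum_i\Big(\sum_lH_{il}^2v_l^2\Big)^2\le\frac6d\sum_{i,l}H_{il}^2v_l^2=\frac6d.
$$

The same bound holds for $\sum_i\mathbb E\beta_i^4$, and hence for $\sum_i\mathbb E\alpha_i^2\beta_i^2$.

Fix a block of size $qd$ and drop the index $j$. Its coordinates form a uniform subset $S$ of that size. Sampling without replacement gives $\operatorname{Var}(\sum_{i\in S}c_i)\le q\sum_ic_i^2$ for any fixed numbers $c_i$. Given $D$, the means of $A,B,X$ are $q,q,0$. Therefore $\mathbb E(A-q)^2$, $\mathbb E(B-q)^2$ and $\mathbb EX^2$ are each at most $6q/d$.

Using $X^2\le AB$ and $B\le q+|B-q|$,

$$
\frac{X^2}{A}\le\frac{2X^2}{q}+B\,\mathbf 1\{A<q/2\}\le\frac{2X^2+4(A-q)^2+2|A-q||B-q|}{q}.
$$

The right side has expectation at most $48/d$. There are at most $d/b$ blocks, so (8) is at most $48\mu^2/(b\delta)\le\mu^2/16$. ∎

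*Proof of Lemma 2.* If $\bar v=0$, then (2) forces every output to vanish. Otherwise normalize so that $\|\bar v\|=1$.

Let $\mathcal F_i$ contain the past and the first $i$ masks and compressor calls, whether delivered or not. Apply Lemma 1 to $z_i=U_i^\top y_i$ given $\mathcal F_{i-1}$. This yields an $\mathcal F_{i-1}$-measurable number $\mu_i\ge\delta/2$. Put

$$
M_i=\sum_{l\le i}\mu_l,\qquad W_i=\sum_{l\le i}\big(z_l-\mathbb E[z_l\mid\mathcal F_{l-1}]\big),\qquad a=\frac{m\delta}2\le M_m.
$$

The sequence $M_i$ is predictable and increasing, so

$$
\mathbb E\Big[\frac{\|W_i\|^2}{(M_i+a)^2}\Bigm|\mathcal F_{i-1}\Big]\le\frac{\|W_{i-1}\|^2}{(M_{i-1}+a)^2}+\frac{2\mu_i}{(M_i+a)^2}.
$$

On every path, $\sum_i\mu_i/(M_i+a)^2\le\int_0^\infty(t+a)^{-2}dt=1/a$. Since $M_m+a\le2M_m$, we obtain

$$
\mathbb E\big[\|W_m\|^2/M_m^2\big]\le8/a=16/(m\delta).
$$

By Markov's inequality, $\|W_m\|\le0.6M_m$ except with probability at most $45/(m\delta)$. On that event, Lemma 1 gives $\|Y/M_m-\bar v\|\le0.25+0.6<\sqrt3/2$. Thus $Y\ne0$, and its angle with $\bar v$ is below $60^\circ$. ∎

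*Proof of Lemma 3.* A sender with $v=0$ makes no error. For a unit input $u$, (3) gives $2\langle y,u\rangle\ge\delta+\|y\|^2\ge2\sqrt\delta\|y\|$. Hence $y_i\ne0$, $\langle z_i,\hat v\rangle\ge\sqrt\delta$ and $\lambda\le\|v\|/(m\sqrt\delta)$. By the choice of $\lambda$,

$$
\mathrm{Send}(v)-v=\lambda\sum_iz_i^\perp,
$$

where $z_i^\perp$ is the part of $z_i$ orthogonal to $v$.

Condition on all submitted vectors and outputs of the simultaneous calls. This fixes every $\lambda$. The matrices remain independent, and each is Haar conditioned on its value at the sender's $\hat v$. By the reflection used in Lemma 1, the vectors $z_i^\perp$ of all senders are independent and symmetric. Their norms are at most $1$, so each error has second moment at most $m\lambda^2\le\|v\|^2/(m\delta)$. ∎

From now on, write $\Gamma_n=\|\nabla f(x_n)\|$. Smoothness gives $\Gamma_0^2\le2L\Delta$.

**Lemma 4.** *Suppose that all epochs last the same number $\tau'\le3\tau$ of rounds. Suppose also that, for some $A\ge0$ and all $N\ge1$,*

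$$
\sum_{n<N}\mathbb E\Gamma_n^2=O\big(L\Delta+A\tau_0/\tau+N\nu^2\big).
$$

*Then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x(t))\|^2=O\left(\sigma\sqrt{\frac{L\Delta}{KT}}+\frac{(L\Delta+A)p\tau_0}{T}\right).
$$

*Proof.* If $T<p\tau'$, the average equals $\Gamma_0^2\le6L\Delta p\tau/T$. Otherwise take $N=\lceil T/(p\tau')\rceil\le2T/(p\tau')$. The average is then at most

$$
\frac{p\tau'}T\sum_{n<N}\mathbb E\Gamma_n^2=O\Big(\frac{L\Delta p\tau+Ap\tau_0}{T}+\nu^2\Big).
$$

By (5), $p\tau\le p\tau_0+\sigma\sqrt{T/(KL\Delta)}$ and $\nu^2\le\sigma\sqrt{L\Delta/(KT)}$. Substituting these bounds finishes both cases. ∎

## B Proof of Theorem 1

Let $\mathbb E_n$ denote expectation given the history before epoch $n$. Abbreviate $\theta=\theta_n\ge\theta_{\min}$ and $\Gamma=\Gamma_n$. The average $\bar g=\frac1K\sum_kg^{(k)}$ satisfies $\mathbb E_n\|\bar g-\nabla f(x_n)\|^2\le\nu^2$.

Call the epoch *good* if $\|\bar g-\nabla f(x_n)\|\le\theta/2$ and both calls to $\mathrm{Dir}$ satisfy the conclusion of Lemma 2. Each of the three requirements fails with probability at most $1/300$. The epoch is therefore good with probability at least $0.99$.

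A good epoch accepts exactly when $\langle\bar g,w\rangle>\theta$. Two facts follow for good epochs.

- Acceptance implies $\langle\nabla f(x_n),w\rangle\ge\theta/2$.
- If $\Gamma>3\theta$, then $\langle\bar g,w\rangle\ge(\Gamma-\theta/2)/2>\theta$. The epoch accepts, and $\langle\nabla f(x_n),w\rangle\ge\Gamma/2-3\theta/4\ge\Gamma/4$.

**Bounding the thresholds.** Let $V_n=L(f(x_n)-f_*)+\theta_n^2/32$. By smoothness and $\|w\|\le1$,

$$
V_{n+1}-V_n\le\begin{cases}-\frac\theta2\langle\nabla f(x_n),w\rangle+\frac7{32}\theta^2&\text{on acceptance},\\[2pt] \min\big\{0,\,-\frac3{128}\theta^2+\frac1{32}\theta_{\min}^2\big\}&\text{on rejection}.\end{cases}
$$

If $\Gamma>3\theta$, this increment is at most $-\frac5{96}\theta\Gamma$ in a good epoch, and at most $\theta\Gamma$ in any epoch.

If $\Gamma\le3\theta$, it is at most $-\frac3{128}\theta^2+\frac1{32}\theta_{\min}^2$ in a good epoch, and at most $\frac74\theta^2$ in any epoch.

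In both cases,

$$
\mathbb E_nV_{n+1}-V_n\le-\frac{\theta^2}{200}+\frac{\theta_{\min}^2}{32}.
$$

We sum over $n$ and use $V_N\ge0$ and $\theta_0^2\le2L\Delta+\theta_{\min}^2$. This gives

$$
\sum_{n<N}\mathbb E\theta_n^2=O(L\Delta+N\nu^2).\tag{9}
$$

**Bounding the gradients.** Let $Z_n=\Gamma_n^3/\theta_n$. We always have $\Gamma_{n+1}\le\Gamma+\theta/2$ and $\theta_{n+1}\ge\theta/2$.

If $\Gamma\le3\theta$, then $Z_{n+1}\le2(3.5)^3\theta^2\le86\theta^2$.

If $\Gamma>3\theta$, then $\Gamma_{n+1}^3\le(7/6)^3\Gamma^3\le1.6\,\Gamma^3$. Hence $Z_{n+1}\le3.2Z_n$ in any epoch. In a good epoch the threshold doubles, so $Z_{n+1}\le0.8Z_n$.

Combining the two cases,

$$
\mathbb E_nZ_{n+1}\le\tfrac56Z_n+86\,\theta_n^2.
$$

Since $\theta_0\ge\Gamma_0$, we have $Z_0\le2L\Delta$. Summation gives $\sum_{n<N}\mathbb EZ_n\le12L\Delta+516\sum_{n<N}\mathbb E\theta_n^2$.

Finally, $\Gamma_n^2\le\theta_n^2+Z_n$, so (9) yields $\sum_{n<N}\mathbb E\Gamma_n^2=O(L\Delta+N\nu^2)$. An epoch lasts $\tau+2\tau_0\le3\tau$ rounds. Lemma 4 with $A=0$ proves (6). ∎

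## C Proof of Theorem 2

Given Lemma 3, the argument follows the analysis of compressed gradient differences (Mishchenko et al., 2019; Richtárik et al., 2021). Let $h_n^{(k)}$ be the value of $h^{(k)}$ after epoch $n$, with $h_{-1}^{(k)}=0$. Put $\omega=8^{-\lfloor\tau/\tau_0\rfloor}$, so that $\omega\le\min\{1/8,\tau_0/\tau\}$.

Apply Lemma 3 to each repetition, conditionally on the epoch's gradients. The differences $h_n^{(k)}-g^{(k)}$ have mean zero and are uncorrelated across workers. Their second moments are at most $\omega\|g^{(k)}-h_{n-1}^{(k)}\|^2$.

Hence, given the history before the epoch, the vectors $h_n^{(k)}-\nabla f_k(x_n)$ also have mean zero and are uncorrelated. Moreover, $\hat g_n$ is unbiased for $\nabla f(x_n)$. Define

$$
P_n=\frac1{K^2}\sum_k\mathbb E\|h_n^{(k)}-\nabla f_k(x_n)\|^2,\qquad S_n=\mathbb E\|\hat g_n\|^2.
$$

Lemma 3 for the broadcast gives $S_n\le\frac98(\mathbb E\Gamma_n^2+P_n)$. For the uplinks we have

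$$
P_n\le(1+\omega)\nu^2+\frac{\omega}{K^2}\sum_k\mathbb E\|\nabla f_k(x_n)-h_{n-1}^{(k)}\|^2.
$$

For $n=0$, this gives $P_0\le\frac98\nu^2+I$, where $I=\omega(\kappa_0^2+\Gamma_0^2)/K$. For $n\ge1$, we have $\|\nabla f_k(x_n)-\nabla f_k(x_{n-1})\|\le\|\hat g_{n-1}\|/2$, and so

$$
P_n\le\tfrac98\nu^2+\tfrac14P_{n-1}+\tfrac1{16}S_{n-1}.
$$

With all sums taken over $n<N$, it follows that $\sum P_n\le\frac32N\nu^2+\frac43I+\frac1{12}\sum S_n$. Substituting this into the bound on $S_n$ gives

$$
\sum S_n\le2\Big(\sum\mathbb E\Gamma_n^2+\tfrac32N\nu^2+\tfrac43I\Big).
$$

Smoothness and unbiasedness give $\sum\mathbb E\Gamma_n^2\le2L\Delta+\frac14\sum S_n$. Therefore

$$
\sum\mathbb E\Gamma_n^2\le4L\Delta+\tfrac32N\nu^2+\tfrac43I\le5L\Delta+\tfrac32N\nu^2+\frac{4\kappa_0^2\tau_0}{3K\tau}.
$$

An epoch lasts $\tau+(\lfloor\tau/\tau_0\rfloor+1)\tau_0\le3\tau$ rounds. Lemma 4 with $A=\kappa_0^2/K$ completes the proof. ∎

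## D Proof of Theorem 3

We first build losses that serve for both lower bounds. They use a variant of the chain of Carmon et al. (2020), with alternate links given to different workers as in Arjevani & Shamir (2015).

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\phi(t)=\pi+2\arctan t$. For $z\in\mathbb R^J$, with $z_0=1$, define the links

$$
\ell_j(z)=-\psi(z_{j-1})\phi(z_j),\qquad 1\le j\le J.
$$

Link $j$ has zero gradient whenever $z_{j-1}\le1/2$.

Split the workers into groups of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. The first group *owns* the odd links and the second owns the even links. If worker $k$ owns link $j$, let $\lambda_{kj}\le3$ be $K$ divided by the size of its group. Otherwise let $\lambda_{kj}=0$.

Let $\rho=c_1\sqrt J$ for a large absolute constant $c_1$. Let $h\ge0$ be the Huber function with $h(0)=0$ and $\nabla h(x)=\frac12x\min\{1,\rho/\|x\|\}$. Define

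$$
\hat f_k(x)=\sum_j\lambda_{kj}\ell_j(z(x))+h(x).
$$

Their average is $\hat f(x)=\sum_j\ell_j(z(x))+h(x)$. We use two choices of the map $z(x)$.

- *Layered map.* Here $x=(x_1,\dots,x_J)$ has $J$ layers of equal shape, and $a$ is a unit vector in one layer. Write $x_j^\perp=x_j-\langle a,x_j\rangle a$, and set
$$z_j(x)=\langle a,x_j\rangle+1-\sqrt{1+\|x_j^\perp\|^2}.$$
- *Hidden map.* Here $z_j(x)=\langle u_j,\mathcal P(x)\rangle$ for orthonormal vectors $u_1,\dots,u_J$, with $\mathcal P(x)=\rho\,\chi(\|x\|/\rho)\,x/\|x\|$. The fixed function $\chi$ is smooth, concave and nondecreasing. It equals $t$ for $t\le1$ and is constant for $t\ge2$. Thus $\mathcal P$ is $1$-Lipschitz and is the identity on the ball of radius $\rho$. It has norm at most $2\rho$ and second derivative $O(1/\rho)$.

**Lemma 5.** *There is an absolute constant $c$ such that, for both maps:*

1. *each $\hat f_k$ is $c$-smooth, and $\|\nabla\hat f_k\|\le c\sqrt J$;*
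2. *each $\ell_j\circ z$ is $c$-Lipschitz, and $\hat f(0)-\inf\hat f\le cJ$;*
3. *$z_J(x)<1$ implies $\|\nabla\hat f(x)\|\ge1/4$.*

*Proof.* As a function of $z$, the sum $\sum_j\lambda_{kj}\ell_j$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Both maps $z(x)$ are $2$-Lipschitz. The remaining term in the Hessian of the composition contains the second derivative of $z(x)$. For the layered map it is block diagonal with bounded blocks. For the hidden map its norm is $O(\sqrt J/\rho)=O(1)$. Together with $-2\pi\le\ell_j\le0$, this proves items 1 and 2.

For $\|x\|\ge\rho$ we have $\|\nabla h(x)\|=\rho/2$. This exceeds the gradient norm of the chain by at least $1$ when $c_1$ is large, which gives item 3 there.

Now let $\|x\|<\rho$, and let $j$ be the first index with $z_j<1$. Let $\partial_j$ be the derivative of $\sum_i\ell_i$ with respect to $z_j$. Then $\partial_j\le-\phi'(z_j)<0$. Since $\phi'\ge1$ on $[-1,1]$, we have

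$$
\partial_j+z_j/2\le-1/2.
$$

For the hidden map, the left side equals $\langle\nabla\hat f,u_j\rangle$, which proves item 3.

For the layered map, the part of the gradient's $j$-th layer orthogonal to $a$ is $\big(\frac12-\partial_j/\sqrt{1+\|x_j^\perp\|^2}\big)x_j^\perp$. Its norm is at least $1/4$ if $\|x_j^\perp\|\ge1/2$. Otherwise $\langle a,x_j\rangle\le z_j+1/8$, and the component along $a$ is at most $-1/2+1/16$. ∎

We rescale by setting

$$
f_k(x)=\frac{c\varepsilon^2}{L}\hat f_k\Big(\frac{Lx}{c\varepsilon}\Big),\qquad\varepsilon^2=\frac{\Lambda}{4c^2J}.
$$

Assumptions 1, 3 and 4 then hold, and the initial gap is at most $\Delta$. Below we identify a point with its rescaled version. Lemma 5 gives

$$
z_J(x)<1\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge\frac{\Lambda}{64c^2J}.\tag{10}
$$

The next lemma shows that a compressor can release the vector $a$ only a little at a time.

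**Lemma 6.** *Let $n=1+\lfloor1/(20\delta)\rfloor$. For each of the compressors (a) and (b), there are a layer space, a unit vector $a$ and subspaces $\{0\}=\mathcal R_0\subset\dots\subset\mathcal R_{n-1}$ with the following properties, where $\mathcal S_i=\mathcal R_i+\mathbb Ra$.*

1. *Eq. (2) holds, and zero inputs give zero outputs.*
2. *For $1\le i<n$, if all inputs lie in $\mathcal S_{i-1}$, then all compressed vectors lie in $\mathcal R_i$.*
3. *Every $v\in\mathcal R_{n-1}$ satisfies $\langle a,v\rangle^2\le\|v\|^2/5$.*

*Proof.* (a) A layer is a $Q\times Q$ matrix, with $Q=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Worker $k$'s matrix $V^{(k)}$ is mapped to $uu^\top V^{(k)}$. Here $u$ is a top left singular vector of the average $\bar V$, and $u=0$ if $\bar V=0$. The top singular value carries at least a $1/Q$ fraction of $\|\bar V\|^2$, so property 1 holds.

Take $a=\operatorname{diag}(a_1,\dots,a_Q)$ of unit norm, with $a_1>\dots>a_Q>0$ and $a_1^2\le2/Q$. Let $\mathcal R_i$ consist of the matrices supported on the leading $i\times i$ corner.

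A nonzero $\bar V\in\mathcal S_{i-1}$ is block diagonal, and its trailing block is a multiple of $\operatorname{diag}(a_i,\dots,a_Q)$. Hence $u$ is supported on the first $i$ coordinates. The first $i$ rows of each $V^{(k)}\in\mathcal S_{i-1}$ are supported on the first $i$ columns. This proves property 2. Property 3 follows from $\sum_{l<n}a_l^2\le2(n-1)/Q\le1/5$.

(b) A layer has orthonormal basis $e_0,\dots,e_n$. Put $a=e_0$ and $q=\sqrt{1-\delta}$. Define a linear map $W$ by

$$
We_0=qe_0+\sqrt\delta\,e_1,\qquad We_l=e_{l+1}\quad(1\le l<n),\qquad We_n=0.
$$

Its columns are orthogonal and have norm at most $1$. Hence $\mathcal C=I-qW$ satisfies (3), and property 1 holds.

Let $\mathcal R_i=\mathcal C(\operatorname{span}\{e_0,\dots,e_{i-1}\})$. Property 2 holds because $\mathcal S_{i-1}\subset\operatorname{span}\{e_0,\dots,e_{i-1}\}$.

Property 3 is trivial if $n=1$. Otherwise let $i=n-1$ and $w=e_0+\sqrt\delta\sum_{l=1}^iq^{-l}e_l$. Direct calculation gives $w\perp\mathcal R_i$ and $\|w\|^2=q^{-2i}$. So every $v\in\mathcal R_i$ satisfies

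$$
\langle a,v\rangle^2\le(1-q^{2i})\|v\|^2\le i\delta\|v\|^2\le\|v\|^2/5.\qquad∎
$$

*Proof of Theorem 3.* Use the layered map with exact gradients, and compress each layer as in Lemma 6. Group the rounds into *windows* of $s+1$ rounds, and the windows into *stages* of $n$ windows. A submission can be used only in a later window.

We claim that during window $i\in\{0,\dots,n-1\}$ of stage $j\geq1$, every vector available to worker $k$ has these properties:

- Its layers after layer $j$ are zero.
- Its layer $j$ lies in $\mathcal S_i$ if $k$ owns link $j$, and in $\mathcal R_i$ otherwise.

These conditions define subspaces that increase with time. By induction, it suffices to check received vectors and new gradients.

A received vector comes from submissions in an earlier window. Their layers after $j$ were zero. Their layer $j$ lay in $\mathcal S_{i-1}$ if $i\ge1$, and was zero if $i=0$. Lemma 6 gives the claim for the received vector.

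Next consider a gradient at an available point $x$. Links $j+2,j+3,\dots$ contribute nothing, because $z_l(x)=0$ for $l>j$. Link $j+1$ belongs only to workers that do not own link $j$. For such a worker $x_j\in\mathcal R_i$, so $|\langle a,x_j\rangle|\le\|x_j^\perp\|/2$ by property 3. Therefore

$$
z_j(x)\le\max_{t\ge0}\big(t/2+1-\sqrt{1+t^2}\big)=1-\sqrt3/2<1/2,
$$

and link $j+1$ contributes nothing either.

For an owner of link $j$, that link contributes to layer $j$ a combination of $a$ and $x_j$, which lies in $\mathcal S_i$. Earlier links affect only earlier layers, and $\nabla h(x)$ is a multiple of $x$. The claim follows.

Take $J=\lfloor R/(n(s+1))\rfloor+2$. All $R$ rounds then belong to stages at most $J-1$, so layer $J$ of the output is zero. Since $n\ge1/(20\delta)$, we have $J\le20\delta T/(p(s+1))+2$. Eq. (10) proves the theorem. ∎

## E Proof of Theorem 4

Use the hidden map with a uniformly random orthonormal frame $u_1,\dots,u_J$. In each round, independently, the compressor is the identity for all workers with probability $\delta$. Otherwise it erases every message. It is commutative and satisfies (2).

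**The oracle.** Let $\iota(x)=\max\{j\ge0:z_j(x)>1/2\}$. Links after $\iota(x)+1$ have zero gradient at $x$. The oracle returns $\nabla f_k(x)$ with the contribution of link $\iota(x)+1$, if that link exists, multiplied by $\xi/q$. Here $\xi$ is a fresh Bernoulli$(q)$ coin.

This oracle is unbiased. By Lemma 5, its variance is at most

$$
9c^2\varepsilon^2\,\frac{1-q}{q}=\frac{9\Lambda}{4J}\cdot\frac{1-q}q.
$$

The choice $q=(1+4J\sigma^2/(9\Lambda))^{-1}$ therefore ensures Assumption 2.

**Levels.** Give each worker a level, initially $0$, which changes in two ways.

- A query raises the level from $l<J$ to $l+1$ if the worker owns link $l+1$ and $\xi=1$.
- Delivery of an unerased aggregate raises the level to the largest level of any worker at the time of submission, if that is higher.

We may assume that every worker queries at every iteration. The levels then depend only on the oracle and erasure coins. Let $l_*$ be the largest final level. It is at most the number of successful oracle coins, so $\mathbb El_*\le qKT$.

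Let $r_j$ be the round in which level $j\geq1$ is first reached. The first worker to reach level $j+1$ does not own link $j$. It therefore obtained level $j$ from an unerased aggregate submitted in a round of $[r_j,\,r_{j+1}-s-1]$. These intervals are disjoint. Hence $l_*-1$ is at most $R/(s+1)$, and also at most the number of unerased rounds. It follows that

$$
\mathbb El_*\le1+R\min\Big\{\frac1{s+1},\,\delta\Big\}\le1+\frac{2R}{s+1/\delta}.
$$

Set

$$
J=\min\left\{\Big\lceil2+\frac{4R}{s+1/\delta}\Big\rceil,\ \Big\lceil\frac{3\sqrt{\Lambda KT}}{\sigma}\Big\rceil\right\},\tag{11}
$$

where the second entry is infinite if $\sigma=0$. Whichever entry attains the minimum, the corresponding bound above gives $\mathbb El_*\le J/2$. Thus $l_*<J$ with probability at least $1/2$.

**Hidden directions.** We compare the true run with a virtual one, a standard device used for instance by Novoselov et al. (2026). Fix all coins, including those of the algorithm. In the virtual run, a query at level $l$ is answered with $\iota$ replaced by $\iota'=\max\{j\le l:z_j>1/2\}$, and with all links after $\iota'+1$ omitted.

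By induction, the state of a worker at level $l$ in this run depends on the frame only through $u_1,\dots,u_l$. Indeed, an oracle answer can involve $u_{l+1}$ only when the level rises. An unerased aggregate involves only directions up to the largest level among its senders.

Consider a virtual query at level $l$, or the virtual output with $l=l_*$. Given $u_1,\dots,u_l$, each $u_j$ with $j>l$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. Since $\|\mathcal P\|\le2\rho$, Chebyshev's inequality gives

$$
\Pr(z_j>1/2)\le\frac{16\rho^2}{d-J}.
$$

Take $d\ge J+64\rho^2J(KT+1)$. By a union bound, none of these events occurs with probability at least $3/4$. In that case $\iota=\iota'$ at every query, so the two runs coincide.

With probability at least $1/4$, the runs coincide, $l_*<J$, and $z_J(\hat x)\le1/2$. By (10), some fixed frame therefore gives

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\Lambda}{256c^2J}.
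$$

Substituting (11) and $R=T/p$ proves the theorem. ∎
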